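# How well conditioned can Set Membership identification in Sobolev spaces be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a function of $n\ge2$ variables, together with its first derivatives, from samples of both affected by noise of amplitude at most $\mu$. We ask how strongly a nearly optimal model must react to a change in the data. Let $\Lambda$ be the ratio between the prior Lipschitz constant and $\mu$, and let the samples be dense. The best worst-case error in the uniform Sobolev norm is $(2+o(1))\mu$. Every optimal method, and every method that returns a feasible function, amplifies some data perturbation by a factor at least of order $\sqrt\Lambda$. Linear methods can avoid this, but their error is at least of order $\mu\log\Lambda$. We construct a nonlinear method with error $(2+\varepsilon)\mu$ and amplification $O(\varepsilon^{-1}\log^{3/2}\Lambda\,\log(\varepsilon^{-1}\log\Lambda))$. For $\varepsilon\ge\Lambda^{-1/2}$, every method of this accuracy has amplification at least of order $\varepsilon^{-1}+\log\Lambda$. This determines the trade-off up to logarithmic factors.

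## 1 Introduction

Let a discrete-time plant be described by the regression
$$y_{t+1}=f_o(x_t)+\xi_{t+1},$$
where $x_t\in\mathbb R^n$ collects past inputs and outputs and $\xi_t$ is a bounded disturbance. Novara, Nicolì and Calafiore [1] proposed to identify the unknown $f_o$ in a Sobolev norm, from samples of $f_o$ and of its partial derivatives. They showed that any model consistent with the data and the prior assumptions is optimal within a factor two. That guarantee concerns one data set at a time. Here we ask whether nearly optimal models can be chosen so that *close data sets give close models*.

*Repeated identification.* A predictive controller uses the derivatives of its model to compute its commands. Suppose the model is identified again after a sensor recalibration much smaller than the noise bound. One would like these derivatives to move by a comparably small amount.

*Estimated derivative samples.* In [1], derivative samples that cannot be measured are obtained by local regression and filtering. They then depend on tuning parameters, and this dependence is passed on to the model.

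**Remark 1.** The question is easy if $f_o$ and its derivatives are estimated as $n+1$ unrelated Lipschitz functions. The midpoints of the upper and lower envelopes in [2] are then optimal, and they never move by more than the data do. However, these midpoints are generally not the derivatives of a single function. All the effects described below come from requiring that they be. ⋆

*Related literature.* Optimal and almost-optimal algorithms are treated in [2, 3], and conflicts between accuracy and stability in other approximation problems in [4, 5]. Stable selections of near-best approximations are surveyed in [6]. For a fixed finite-dimensional subspace, a Lipschitz constant of order $1/\varepsilon$ is familiar. General devices such as the Steiner point [7] also pay a power of the dimension, which here is a power of $\Lambda$.

It is classical that gradient fields admit no bounded linear projection in the uniform norm. See [8, 9] for obstructions of this kind and [10, 11] for discrete counterparts. We do not claim the failure of linear maps as a new phenomenon. Our logarithmic lower bound combines a test function of the type used in [8] with a quantitative form of Lindenstrauss's linearization by averaging [12].

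The closest positive result we know is due to Kumabe and Yoshida [13]. Their randomized algorithm returns a $(1+\varepsilon)$-approximate shortest path in an $N$-vertex graph, with Lipschitz constant $O(\varepsilon^{-1}\log^3N)$, and they prove a lower bound of order $1/\varepsilon$. They control one path under $\ell_1$ perturbations. We need to control every increment of a potential when all edges are perturbed at once. Nested soft minima, our main tool, appear in discrete choice [14], and the related multiscale entropies in online optimization [15].

*Main contributions.* The main result is a method that is nearly optimal and has polylogarithmic sensitivity (Theorem 2). It rests on a stable procedure for fitting potentials on arbitrary graphs (Theorem 1). We also prove two lower bounds that hold for all methods and all sampling designs (Theorems 3 and 4). They show that the dependence on $\varepsilon$ is correct up to logarithms, and that a logarithm of $\Lambda$ is unavoidable.

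*Paper organization.* Sections 2 and 3 set up the problem. Section 4 describes the methods and Section 5 analyzes them. Section 6 gives the lower bounds and the resulting trade-off. Section 7 presents the example behind one of these bounds, and Section 8 concludes. Proofs are collected in the Appendix.

## 2 Notation and preliminaries

Throughout, $n\ge2$ and $X=[0,1]^n$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. As in [1], $f^{(0)}\doteq f$ and $f^{(i)}\doteq\partial_if$. We equip $C^1(X)$ with the norm
$$\|f\|\doteq\max_{0\le i\le n}\ \sup_{x\in X}|f^{(i)}(x)|.$$
The $\mathcal S_{1\infty}$ norm of [1] has a sum in place of the maximum, so the two agree within a factor $n+1$.

**Definition 1.** $\mathcal F_\gamma$ is the set of $f\in C^1(X)$ such that $|f^{(i)}(x)-f^{(i)}(x')|\le\gamma\|x-x'\|_\infty$ for all $x,x'\in X$ and $i=0,\dots,n$.

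## 3 Problem formulation

Fix sample points $\tilde x_1,\dots,\tilde x_L\in X$, with fill distance
$$h\doteq\max_{x\in X}\min_k\|x-\tilde x_k\|_\infty .$$
Let $Sf\doteq(f^{(i)}(\tilde x_k))_{i,k}$. The data are
$$z=(z_k^i)=Sf_o+d,\qquad f_o\in\mathcal F_\gamma,\qquad\|d\|_\infty\le\mu .$$
Let $\mathcal Z$ be the set of all such vectors. We assume $\mu>0$ and $\Lambda\doteq\gamma/\mu\ge2$. The Feasible Function Set is
$$\mathrm{FFS}(z)\doteq\{f\in\mathcal F_\gamma:\|z-Sf\|_\infty\le\mu\}.$$
This is the set $\mathrm{FFS}_{\mathcal L}$ of [1] with $q=\infty$, a zero reference model, and common bounds $\gamma^i=\gamma$, $\mu^i=\mu$.

**Definition 2.** A *method* is any map $A:\mathcal Z\to C^1(X)$. Its *worst-case error* and its *sensitivity* are
$$E(A)\doteq\sup_{z\in\mathcal Z}\ \sup_{f\in\mathrm{FFS}(z)}\|A(z)-f\|,\qquad K(A)\doteq\sup_{z\ne z'}\frac{\|A(z)-A(z')\|}{\|z-z'\|_\infty}.$$
The global radius of information is $\mathcal R\doteq\inf_AE(A)$. A method is *optimal* if $E(A)=\mathcal R$. It is *interpolatory* if $A(z)\in\mathrm{FFS}(z)$ for every $z$.

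Since $\mathcal F_\gamma$ contains all constants, $E(A)\ge\mu$, and $K(A)\ge1$ whenever $E(A)<\infty$.

Suppose a method always returns a model in $\mathcal F_\Gamma$ with $\|z-SA(z)\|_\infty\le\mu$, which is the constraint imposed in [1]. Comparison at the nearest sample gives
$$E(A)\le2\mu+(\gamma+\Gamma)h.\tag{1}$$
In particular, $\mathcal R\le2(\mu+\gamma h)$.

**Problem 1.** Determine
$$K^*(\varepsilon)\doteq\inf\{K(A):E(A)\le(2+\varepsilon)\mu\},$$
and find a method whose sensitivity is close to this value.

## 4 Identification methods

### 4.1 Potentials on a graph

Take a finite connected graph with vertex set $V$, positive edge lengths $\ell(e)$ and path metric $\rho$. Let $J\ge1$ be an integer such that the diameter is at most $2^{J+1}$.

A *field* is a function on oriented edges with $g(w,v)=-g(v,w)$. Its norm is $\|g\|\doteq\max_e|g(e)|/\ell(e)$. For $U:V\to\mathbb R$, put $dU(v,w)\doteq U(w)-U(v)$. The admissible fields form the convex set
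$$\mathcal G\doteq\{g:\|g-d\varphi\|\le1\text{ for some }\varphi\}.$$

**Algorithm 1.** Fix $\varepsilon\in(0,1]$, a vertex $a_*$, and nonempty sets $N_1,\dots,N_J\subseteq V$. Given $g\in\mathcal G$:

1. Put $\eta\doteq\varepsilon/(J+1)$ and $p_j\doteq1+\varepsilon-j\eta$ for $j=0,\dots,J+1$.
2. Compute
$$D_j(a,b)\doteq\min_{\text{walks }a\to b}\ \sum_e\big(g(e)+p_j\ell(e)\big).$$
3. For each $x\in V$, start from $u_0(a)\doteq D_0(a,x)$ and compute, for $j=1,\dots,J$,
$$u_j(a)\doteq-2^j\log\sum_{b\in N_j}\exp\Big(-\frac{D_j(a,b)+u_{j-1}(b)}{2^j}\Big).\tag{2}$$
4. Return $U_g(x)\doteq u_J(a_*)$.

Because $p_j\ge1$ and $g\in\mathcal G$, no closed walk has negative cost. The minima in step 2 are therefore attained on simple paths.

The potential $D_0(a_*,\cdot)$ already fits $g$ within $1+\varepsilon$. It can be very sensitive, because optimal paths to two neighboring vertices may stay apart over a long distance. Recursion (2) replaces the optimal path by a random chain of waypoints, one for each scale. Travel is slightly more expensive at finer scales, so each waypoint is drawn toward $x$. The part of the path that remains after scale $j$ is then short enough for the temperature $2^j$ to smooth it.

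### 4.2 From samples to a model

**Method 1.** Fix $\varepsilon\in(0,1]$.

1. Put $J\doteq\lceil\log_2(\Lambda/\varepsilon)\rceil$, $m\doteq2^J$, $s\doteq1/m$ and $\sigma\doteq\mu+\gamma h+\gamma s$.
2. Take the grid $V_0\doteq\{0,\dots,m\}^n$ with unit edges. Add a ground vertex $o$, joined to each grid vertex by an edge of length $m$.
3. For $v\in V_0$, fix a sample $\tilde x_{k(v)}$ nearest to $sv$. With $\mathbf e_i$ the coordinate vectors, set
$$g(v,v+\mathbf e_i)\doteq z^i_{k(v)}/\sigma,\qquad g(o,v)\doteq m\,z^0_{k(v)}/\sigma .$$
4. Run Algorithm 1 with $a_*=o$ and $N_j\doteq V_0\cap2^j\mathbb Z^n$. Set
$$\tilde U(v)\doteq U_g(v)+\operatorname*{mid}_{w\in V_0}\big(g(o,w)-U_g(w)\big),$$
where mid is the average of the maximum and the minimum.
5. Let $\bar y$ be the piecewise multilinear function with $\bar y(sv)=\sigma s\tilde U(v)$. Return
$$\hat f(x)\doteq\int_X\bar y\big((1-s)x+sx'\big)\,dx'.\tag{3}$$

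A moving box average of a continuous function is continuously differentiable, so $\hat f\in C^1(X)$. The number of operations is polynomial in $L$ and $m^n$.

For comparison we record a linear method of the usual multilevel type; a similar construction is used for flows in [16].

**Method 2.** Follow Method 1 with $\varepsilon=1$, replacing step 4 as follows. Put $N_0\doteq V_0$, and let $I_j$ be multilinear interpolation from $N_j$ to $V_0$. Let $G(a,v)$ be the sum of $g$ along a fixed shortest grid path from $a$ to $v$. Set
$$\tilde U\doteq I_J\,g(o,\cdot)+\sum_{j=0}^{J-1}I_jw_j,\qquad w_j(v)\doteq\big(I_{j+1}G(\cdot,v)\big)(v),\quad v\in N_j .$$

## 5 Optimality and sensitivity analysis

The first result concerns Algorithm 1 alone.

**Theorem 1.** *Let $B\ge1$ be such that, for $j=1,\dots,J$ and every endpoint $x$ of an edge of unit length,*
$$\min_{b\in N_j}\rho(b,x)\le B2^j,\qquad\sum_{b\in N_j}e^{-\eta\rho(b,x)/2^{j+1}}\le e^B.\tag{4}$$
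*Then $\|dU_g-g\|\le1+\varepsilon$ for all $g\in\mathcal G$. Moreover, for all $g,g'\in\mathcal G$ and every edge $e$ of unit length,*
$$|dU_g(e)-dU_{g'}(e)|\le C\,B\,\varepsilon^{-1}J^{3/2}\,\|g-g'\|,$$
*where $C$ is an absolute constant.*

**Proof.** See the Appendix. □

On any connected unweighted graph with $N\ge3$ vertices, one may take $N_j=V$, $B=\log N$ and $J=\lceil\log_2N\rceil$. Noisy differences can thus be fitted within $1+\varepsilon$ times the noise bound by a map with $\ell_\infty$ Lipschitz constant $O(\varepsilon^{-1}\log^{5/2}N)$. On a grid $B$ can be taken smaller, which leads to the next result.

**Theorem 2.** *For any sample points, Method 1 satisfies*
$$E\le(2+7\varepsilon)(\mu+\gamma h),\qquad K\le C\varepsilon^{-1}J^{3/2}\log\frac{J+1}{\varepsilon},$$
*where $J=\lceil\log_2(\Lambda/\varepsilon)\rceil$. Method 2 satisfies*
$$E\le C(\mu+\gamma h)\log\Lambda,\qquad K\le C\log\Lambda .$$

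**Proof.** See the Appendix. □

Method 1 thus matches, up to $\varepsilon$, the guarantee (1) of an interpolatory method. Its sensitivity bound depends on neither the number nor the position of the samples.

## 6 Lower bounds

The next two theorems apply to every method and every set of sample points. In particular, they do not depend on a choice of basis functions or of regularization.

**Theorem 3.** *Every method with finite error satisfies*
$$K(A)\ge\frac1{90}\log\frac{\gamma}{E(A)}-C.$$

**Proof.** See the Appendix. □

Bounded sensitivity is therefore incompatible with an error that tends to zero with the noise, however slowly. A second obstruction appears near the optimal error.

**Theorem 4.** *There is a constant $C_0=C_0(n)$ such that, if $0<\delta\le1/64$ and $\Lambda\ge C_0\delta^{-2}$, then:*

*(i) every method has $E(A)\ge(2-30\delta)\mu$;*

*(ii) every method with $E(A)\le(2+\delta)\mu$ has $K(A)\ge1/(700\,\delta)$.*

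**Proof.** See the Appendix. □

The separate estimates of Remark 1 have error at most $\mu+\gamma h$. By part (i), asking for a single model asymptotically doubles this error on dense designs. It follows from (1) that interpolatory methods are then asymptotically optimal in the global sense. Part (ii) gives the price of that accuracy.

Together, these results answer Problem 1.

**Theorem 5.** *Let $\Lambda$ exceed a constant depending only on $n$.*

*(i) If $\Lambda^{-1/2}\le\varepsilon\le1$ and $\gamma h\le\varepsilon\mu/5$, then $|\mathcal R-2\mu|\le C\varepsilon\mu$ and*
$$c\Big(\frac1\varepsilon+\log\Lambda\Big)\ \le\ K^*(\varepsilon)\ \le\ \frac C\varepsilon\,\log^{3/2}\Lambda\ \log\frac{\log\Lambda}{\varepsilon}.$$

*(ii) If $h\le\Lambda^{-3/2}$, every optimal method and every interpolatory method has $K(A)\ge c\sqrt\Lambda$. For any $h$, every method covered by (1) has*
$$K(A)\ge c\min\Big\{\sqrt\Lambda,\ \frac{\mu}{(\gamma+\Gamma)h}\Big\}.$$

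*(iii) Every linear method has $E(A)\ge c\mu\log\Lambda$. If $\gamma h\le\mu$, Method 2 attains this order.*

**Proof.** See the Appendix. □

By part (ii), enforcing the exact noise bounds on dense data, with models of controlled smoothness, makes identification polynomially ill conditioned. Part (iii) covers ridge and kernel regression with fixed hyperparameters: for large $\Lambda$ they cannot be almost-optimal. Part (i) shows that giving up a fixed small percentage of accuracy avoids both defects.

## 7 Example: two nearly identical data sets

This example underlies Theorem 4. Let $\mu=1$, $0<\delta\le1/64$ and $w\doteq20\delta$, so that $\pi w<1$. Fix smooth functions $q_\pm$ on $[0,1]$ that rise from $-0.9$ to $0.9$ with $0\le q_\pm'\le4$. The whole rise of $q_+$ takes place in $[0,\frac12]$, and that of $q_-$ in $[\frac12,1]$. Put
$$\kappa(x_2)\doteq-\cos(x_2/w),\qquad f_\pm(x)\doteq w\,\kappa(x_2)\,q_\pm(x_1).$$
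The two data sets are the samples of
$$z^1_\pm(x)\doteq\kappa(x_2)\big(1-\delta+wq_\pm'(x_1)\big),\qquad z^i_\pm\doteq0\quad(i\ne1).\tag{5}$$
They differ by at most $4w=80\delta$.

On the lines $x_2=0$ and $x_2=\pi w$, the noise in $z^1$ is almost saturated, with opposite signs. The difference between the values of an accurate model on these lines must therefore rise essentially as fast as that of $f_\pm$. It rises early for $z_+$ and late for $z_-$. The Appendix shows that, at $x_1=\frac12$, the mean slope between the lines is at least $0.2/\pi$ in the first case and at most $-0.2/\pi$ in the second. A data change of order $\delta$ thus forces a change of order one in the model.

## 8 Conclusions

In the uniform Sobolev norm, the least sensitivity compatible with a relative loss of accuracy $\varepsilon$ is $1/\varepsilon$ up to logarithmic factors. On dense designs, exact optimality costs a power of $\Lambda$ in sensitivity, and linearity costs a logarithm in accuracy. Nested soft minima of shortest-path costs avoid both losses.

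We have not determined the exact power of the logarithm. For fixed $\varepsilon$, our bounds on $K^*(\varepsilon)$ are of orders $\log\Lambda$ and $\log^{3/2}\Lambda\,\log\log\Lambda$. Our guarantees also refer to the global radius of information. Whether comparable sensitivity is compatible with near-optimality on each individual data set remains open.

## Appendix: Theorem proofs

### Proof of Theorem 1

Each $D_j$ satisfies the triangle inequality and $D_j(a,a)=0$. If a $\rho$-shortest path is traversed in both directions, the contributions of $g$ cancel. Since $p_j\le2$, this gives
$$D_j(a,b)+D_k(b,a)\le4\rho(a,b).\tag{6}$$
For $0\le j\le J$, put $H_j\doteq D_j-D_{j+1}$. Evaluating a $D_j$-optimal path from $a$ to $b$ with the penalty $p_{j+1}$ gives
$$H_j(a,b)\ge\eta\cdot(\text{length of that path})\ge\eta\rho(a,b).\tag{7}$$

*Step 1: accuracy.* For an edge $e=(x,x')$, put
$$Y(a)\doteq D_0(a,x')-D_0(a,x)-g(e).$$
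Appending $e$ or its reverse to an optimal path shows that $|Y|\le(1+\varepsilon)\ell(e)$. The map $u_0\mapsto u_J(a_*)$ is monotone and commutes with adding constants. Hence $|dU_g(e)-g(e)|\le(1+\varepsilon)\ell(e)$.

*Step 2: a Markov chain.* From now on $\ell(e)=1$, so $|Y|\le2$. For $t\in[0,1]$, run (2) from
$$u_0\doteq D_0(\cdot,x)+tY.$$
Define a Markov chain $a_{J+1}=a_*,a_J,\dots,a_1$, with $a_j\in N_j$, by the transition probabilities
$$P_j(a,b)\doteq\exp\Big(-\frac{D_j(a,b)+u_{j-1}(b)-u_j(a)}{2^j}\Big).$$
Write $\mathbb E$ for its expectation and $\|\cdot\|_2$ for the corresponding $L^2$ norm. The chain rule gives $\partial_tu_J(a_*)=\mathbb E\,Y(a_1)$, and so
$$dU_g(e)=g(e)+\int_0^1\mathbb E\,Y(a_1)\,dt.\tag{8}$$
All estimates below are uniform in $t$ and in $g\in\mathcal G$.

*Step 3: localization.* For $1\le j\le J$, define the excess
$$W_j(a,b)\doteq D_j(a,b)+D_{j-1}(b,x)-D_j(a,x).$$
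The triangle inequality, (6) and (7) give
$$\eta\rho(b,x)\le H_{j-1}(b,x)\le W_j(a,b)\le4\rho(b,x).\tag{9}$$
We claim that, for all $a$ and $0\le j\le J$,
$$|u_j(a)-D_j(a,x)|\le8B2^j.\tag{10}$$
This holds for $j=0$. If it holds for $j-1$, then $u_j(a)-D_j(a,x)$ is within $4B2^j$ of
$$-2^j\log\sum_{b\in N_j}e^{-W_j(a,b)/2^j}.$$
By (4) and (9), this quantity lies in $[-B2^j,4B2^j]$, which proves (10).

It follows that $P_j(a,b)\le\exp(12B-W_j(a,b)/2^j)$. Write $W_j$ for the random variable $W_j(a_{j+1},a_j)$. Using (4) and (9) again,
$$\mathbb E\,e^{W_j/2^{j+1}}\le e^{13B}.$$
By Markov's inequality, $W_j/2^{j+1}$ exceeds $13B+r$ with probability at most $e^{-r}$. Therefore
$$\|W_j\|_2\le2^{j+1}(13B+\sqrt2)\le30B2^j.\tag{11}$$
Put $W_{J+1}\doteq H_J(a_*,x)$. This is at most $D_J(a_*,x)+D_{J+1}(x,a_*)\le4\cdot2^{J+1}$, so (11) also holds for $j=J+1$.

*Step 4: path lengths.* For $1\le j\le J$ we have
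$$D_{j+1}(a_{j+1},x)\le D_{j+1}(a_{j+1},a_j)+D_{j-1}(a_j,x).$$
Rearranging and using (9),
$$H_j(a_{j+1},a_j)\le W_j+H_j(a_{j+1},x)\le W_j+W_{j+1}.\tag{12}$$
At the last level, (9) and the adjacency of $x$ and $x'$ give
$$H_0(a_1,x)\le W_1,\qquad H_0(a_1,x')\le W_1+4.\tag{13}$$

*Step 5: differentiation in the data.* Replace $g$ by $g+\lambda(g'-g)\in\mathcal G$, with $\lambda\in[0,1]$, and put $\Delta\doteq\|g'-g\|$. A dot denotes $\partial/\partial\lambda$.

Each $D_j(a,b)$ is a minimum of finitely many affine functions of $\lambda$. Outside a finite set of values of $\lambda$, independent of $t$, its derivative is at most $\Delta$ times the length of an optimal path in absolute value. By (7),
$$|\dot D_j(a,b)|\le\frac\Delta\eta H_j(a,b),\qquad0\le j\le J .$$
Put $M\doteq B\Delta/\eta$. From (11)–(13),
$$\|\dot D_j(a_{j+1},a_j)\|_2\le CM2^j,\qquad\|\dot Y(a_1)\|_2+\|\dot u_0(a_1)\|_2\le CM.$$

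Let $Z_j\doteq\dot D_j(a_{j+1},a_j)+\dot u_{j-1}(a_j)$. Differentiating (2) gives $\dot u_j(a_{j+1})=\mathbb E[Z_j\mid a_{j+1}]$. Conditional expectation is a contraction in $L^2$, so summing a geometric series gives $\|Z_j\|_2\le CM2^j$.

The logarithmic derivative of the probability of a trajectory is
$$\Sigma\doteq\sum_{j=1}^J\frac{\dot P_j}{P_j}(a_{j+1},a_j)=-\sum_{j=1}^J2^{-j}\big(Z_j-\mathbb E[Z_j\mid a_{j+1}]\big).$$
By the Markov property, the summands are martingale differences as $j$ decreases. They are therefore orthogonal, and $\|\Sigma\|_2\le CM\sqrt J$. Consequently
$$\big|\partial_\lambda\mathbb E\,Y(a_1)\big|=\big|\mathbb E\,\dot Y(a_1)+\mathbb E[Y(a_1)\Sigma]\big|\le CM\sqrt J.$$
Insert this in (8), integrate over $\lambda$, and recall that $\eta=\varepsilon/(J+1)$. □

### Proof of Theorem 2

For $y:V_0\to\mathbb R$, let $Qy$ be the function (3) built from the nodal values $y$. Put
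$$|y|_*\doteq\max\Big\{\max_v|y(v)|,\ m\max_{v,i}|y(v+\mathbf e_i)-y(v)|\Big\}.$$
Values of $Qy$ are averages of nodal values. Its derivatives are $1-s$ times averages of difference quotients. Hence $\|Qy\|\le|y|_*$.

Let $f\in\mathcal F_\gamma$ and $y_f(v)\doteq f(sv)$. The averages defining $(Qy_f)^{(i)}(x)$ involve only values of $f^{(i)}$ within distance $2s$ of $x$. Since also $|\partial_if|\le\gamma$, we get $\|Qy_f-f\|\le3\gamma s$.

Now let $f\in\mathrm{FFS}(z)$. Put $\varphi(o)\doteq0$ and $\varphi\doteq m\,y_f/\sigma$ on $V_0$. On a grid edge in direction $i$, $\sigma\,d\varphi$ is the mean of $\partial_if$ over a segment within distance $h+s$ of the sample used. On a ground edge, $|g-d\varphi|\le m(\mu+\gamma h)/\sigma$. Thus $\|g-d\varphi\|\le1$.

*Method 1.* The graph has diameter at most $2m$, and $\|b-x\|_\infty\le\rho(b,x)\le\|b-x\|_1$ on $V_0$. The minimum in (4) is at most $n2^j$ and the sum is at most $C\eta^{-n}$. So Theorem 1 applies with $B=C\log(1/\eta)$. Let $K_0$ be the Lipschitz constant it provides.

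The numbers $g(o,w)-U_g(w)$ lie within $(1+\varepsilon)m$ of $-U_g(o)$. Hence $|\tilde U(v)-g(o,v)|\le(1+\varepsilon)m$. Together with the fit on grid edges, this gives $|\sigma s\tilde U-y_f|_*\le(2+\varepsilon)\sigma$. Since $\gamma s\le\varepsilon\mu$,
$$\|\hat f-f\|\le(2+\varepsilon)\sigma+3\gamma s\le(2+7\varepsilon)(\mu+\gamma h).$$

A data change of size $\theta$ changes $g$ by at most $\theta/\sigma$. Each grid increment of $\tilde U$ then changes by at most $K_0\theta/\sigma$. Moreover,
$$\tilde U(v)=\operatorname*{mid}_w\big(g(o,w)+U_g(v)-U_g(w)\big),$$
and mid is $1$-Lipschitz in $\ell_\infty$. Each value of $\tilde U$ therefore changes by at most $m(1+nK_0)\theta/\sigma$. Thus $K\le1+nK_0$.

*Method 2.* If $g=d\varphi$ with $\varphi(o)=0$, then $I_jw_j=I_j\varphi-I_{j+1}\varphi$, so $\tilde U=\varphi$. For any $g$, we have $|w_j|\le n2^j\|g\|$, so the grid increments of $I_jw_j$ are at most $2n\|g\|$. The term $I_Jg(o,\cdot)$ has values at most $m\|g\|$ and increments at most $2\|g\|$. Summing gives $|s\tilde U|_*\le CJ\|g\|$.

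By linearity, $K\le CJ$ and $E\le CJ\sigma+3\gamma s$. Here $J\le C\log\Lambda$ and $\gamma s\le\mu$. □

### Proof of Theorem 3

Write $E=E(A)$ and $K=K(A)$. We may assume $E\le\gamma$ and $K<\infty$. Put $r\doteq(E/\gamma)^{1/6}\in(0,1]$.

*Step 1: a test function.* On $[-1,1]^2$, let
$$\psi(x)\doteq-\tfrac12x_1x_2\log q,\qquad q\doteq x_1^2+x_2^2+r^2 .$$
Then
$$\partial_1\psi=-\tfrac12x_2\log q-\frac{x_1^2x_2}q,\qquad\partial_1^2\psi=-\frac{x_1x_2}q\Big(3-\frac{2x_1^2}q\Big).$$
Hence $\partial_1\psi$, $\partial_1^2\psi$ and, by symmetry, $\partial_2^2\psi$ are bounded by $3/2$ in absolute value. The function $u\doteq\partial_1\partial_2\psi$ satisfies $u(0)=\log(1/r)$, and its first and second derivatives are bounded by $Cr^{-2}$.

For $a\in[0,1]^2$, regard $u_a(x)\doteq u(x_1-a_1,x_2-a_2)$ as a function on $X$. Identify $a$ with $(a_1,a_2,0,\dots,0)\in X$. We can choose $M\le Cr^{-4}$ of these functions, say $v_1,\dots,v_M$, such that every $u_a$ is within distance $1$ of one of them in $\|\cdot\|$. For $t\doteq c\gamma r^6=cE$, all the functions
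$$f_\alpha\doteq\sum_k\alpha_kv_k,\qquad\alpha\in[-t,t]^M,$$
belong to $\mathcal F_\gamma$.

*Step 2: linearization.* Convolve $A$ with a smooth probability density supported in $\{\|\zeta\|_\infty<\mu/2\}$. The result $\bar A$ is a smooth $C^1(X)$-valued map on a neighborhood of $S\mathcal F_\gamma$. It satisfies $\|D\bar A\|\le K$ and $\|\bar A(Sf)-f\|\le E$ for $f\in\mathcal F_\gamma$.

Let $T$ be the average of $D\bar A(Sf_\alpha)$ over $\alpha\in[-t,t]^M$. This is a linear map from data to $C^1(X)$ with $\|T\|\le K$. Integrating first in $\alpha_k$ shows that $TSv_k$ is an average of the quotients
$$\frac{\bar A(Sf_\alpha)|_{\alpha_k=t}-\bar A(Sf_\alpha)|_{\alpha_k=-t}}{2t}.$$
Hence $\|TSv_k-v_k\|\le E/t\le C$. It follows that $\|TSu_a-u_a\|\le K+C$ for every $a$. In particular,
$$(TSu_a)(a)\ge\log(1/r)-K-C.\tag{14}$$

*Step 3: averaging over translations.* The vector $Su_a$ has at most three nonzero blocks, those with $i=0,1,2$. They are samples of the translates of
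$$\partial_2(\partial_1\psi),\qquad\partial_2(\partial_1^2\psi),\qquad\partial_1(\partial_2^2\psi).$$
Each has the form $\partial_j\chi$ with $|\chi|\le3/2$.

For one such block, let $\Phi(a,\cdot)$ be the image under $T$ of the vector that contains the samples of the translate $\chi_a$ in that block and zeros elsewhere. The function $\Phi(a,x)$ is jointly $C^1$, and $|\Phi|,|\partial_{x_j}\Phi|\le3K/2$. The contribution of the block to $(TSu_a)(a)$ is
$$-(\partial_{a_j}\Phi)(a,a)=(\partial_{x_j}\Phi)(a,a)-\frac{d}{da_j}\big[\Phi(a,a)\big].$$
Its integral over $a\in[0,1]^2$ is at most $3K/2+3K$.

Adding the three blocks and using (14), we get $\log(1/r)\le15K+C$. Since $\log(1/r)=\frac16\log(\gamma/E)$, the claim follows. □

### Proof of Theorem 4

Rescale so that $\mu=1$ and $\gamma=\Lambda$. Let $(f,q,z)$ be either of the two triples of Section 7, and put $e^i\doteq z^i-f^{(i)}$. Then
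$$e^0=-f,\qquad e^1=(1-\delta)\kappa,\qquad e^2=-\sin(x_2/w)\,q,$$
and the other $e^i$ vanish. So $|e^i|\le1-\delta$ throughout $X$. For $C_0$ large, $f\in\mathcal F_\Lambda$, and the samples of $z$ belong to $\mathcal Z$. Let $F$ be the model that $A$ returns for them. We may assume $E\doteq E(A)<\infty$.

*Step 1: accuracy forces consistency.* We claim that, on all of $X$,
$$|\partial_iF-z^i|\le\alpha\doteq E-1+\delta,\qquad i=1,2.\tag{15}$$
Fix $x^*\in X$, $i\in\{1,2\}$ and $\varsigma\in\{-1,1\}$. Put
$$r\doteq\frac{\delta w}4,\qquad\beta(x)\doteq r\tanh\frac{x_i-x_i^*}r,\qquad\tau\doteq e^i+\varsigma(1-\delta),\qquad\tilde f\doteq f+\beta\tau .$$
The function $\tau$ and its first derivatives are bounded by $4/w$. Thus $|\beta\tau^{(j)}|\le\delta$ for $j=0,\dots,n$, and $|\tilde f^{(j)}-z^j|\le1$ for $j\ne i$. With $\beta'\doteq\partial_i\beta\in[0,1]$, we also have
$$\partial_i\tilde f-z^i=\beta'\varsigma(1-\delta)-(1-\beta')e^i+\beta\,\partial_i\tau\in[-1,1].$$
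The first and second derivatives of $\tilde f$ are bounded by $C\delta^{-2}$. For $C_0$ large, $\tilde f$ is therefore feasible for the same data.

At $x^*$ we have $\partial_i\tilde f=z^i+\varsigma(1-\delta)$. Both choices of sign give a value within $E$ of $\partial_iF(x^*)$, which proves (15).

*Step 2: comparison of the two lines.* Put
$$G(t)\doteq F(t,\pi w,0,\dots,0)-F(t,0,0,\dots,0).$$
By (5) and (15),
$$|G|\le\pi w\alpha,\qquad G'\ge2wq'-2(E-2+2\delta).\tag{16}$$

For (i), suppose $E\le2$. Integrating (16) over $[0,1]$ gives
$$2\pi w(1+\delta)\ge3.6w-2(E-2+2\delta).$$
Since $\pi(1+\delta)\le3.2$, we obtain $E\ge2-2\delta-1.4w=2-30\delta$.

For (ii), we have $\alpha\le1+2\delta$, so (16) gives $|G|\le3.24w$ and $G'\ge2wq'-6\delta$. Thus $G$ increases by at least $3.6w-3\delta=3.45w$ over the half interval on which $q$ rises. For the two data sets,
$$G_+(\tfrac12)\ge0.2w,\qquad G_-(\tfrac12)\le-0.2w.$$
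By the mean value theorem, $\|F_+-F_-\|\ge0.4/\pi$. The data differ by at most $80\delta$, so $K(A)\ge1/(200\pi\delta)\ge1/(700\,\delta)$. □

### Proof of Theorem 5

For any $\varepsilon>0$,
$$E(A)\le(2+\varepsilon)\mu\quad\Longrightarrow\quad K(A)\ge c\min\{1/\varepsilon,\sqrt\Lambda\}.\tag{17}$$
To see this, put $\delta\doteq\max\{\varepsilon,\sqrt{C_0/\Lambda}\}$. Use Theorem 4(ii) if $\delta\le1/64$, and $K(A)\ge1$ otherwise.

(i) Theorem 4(i) and (1) give $(2-C\Lambda^{-1/2})\mu\le\mathcal R\le2(\mu+\gamma h)$. The lower bound on $K^*$ follows from (17) and from Theorem 3 with $E\le3\mu$. For the upper bound, run Method 1 with parameter $\varepsilon/14$. Then $J\le C\log\Lambda$, and Theorem 2 gives the stated sensitivity together with
$$E\le(2+\varepsilon/2)(1+\varepsilon/5)\mu\le(2+\varepsilon)\mu .$$

(ii) If $h\le\Lambda^{-3/2}$, optimal and interpolatory methods have $E\le(2+2\Lambda^{-1/2})\mu$ by (1), and (17) applies. The general statement follows from (17) with $\varepsilon=(\gamma+\Gamma)h/\mu$.

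(iii) For a linear method, taking $f_o=0$ shows that $K(A)\le E(A)/\mu\doteq\theta$. Theorem 3 then gives $\theta\ge\frac1{90}\log(\Lambda/\theta)-C$, and hence $\theta\ge c\log\Lambda$. The matching upper bound is in Theorem 2. □
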